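\documentclass[letterpaper,10pt,conference]{ieeeconf}
\let\proof\relax \let\endproof\relax
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathsf{E}}
\newcommand{\Prob}{\mathsf{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\proj}{\mathsf{Proj}}
\newcommand{\tmax}{\tau_{\max}}
\newcommand{\tavg}{\tau_{\mathrm{avg}}}
\newcommand{\Tdet}{T_{\mathrm{det}}}
\newcommand{\Tran}{T_{\mathrm{ran}}}
\newcommand{\tx}{\widetilde{x}}
\newcommand{\txi}{\widetilde{\xi}}

\begin{document}

\title{\LARGE\bf The Price of Deterministic Exploration in Model-Free Network Optimization with Asynchronous Actuation}
\author{Claude}
\date{Autonomous unpublished manuscript}
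\maketitle

\begin{abstract}
Model-free methods for network optimization learn a gradient by perturbing the agents and measuring the response. We determine how many measurements this takes when the agents apply their commands late. The setting is a linear network with $n$ scalar inputs and a regularized linear cost. The delays are real-valued, unobserved, and fixed before the run. None exceeds $\tmax$, and the time average of each agent's delay is at most $\tavg$. To find the minimizer to constant accuracy in the worst case, deterministic methods need $\Theta(n(1+\min\{\tmax,\sqrt n\,\tavg\}))$ measurements, whereas randomized methods need $\Theta(n(1+\tavg))$. The deterministic lower bound covers all adaptive, centralized methods, and it holds with exact measurements and with commands executed in order. As a consequence, the primal-dual method of Chen, Bernstein, Devraj, and Meyn, started at the origin with zero local costs, can be kept there forever, for all step sizes and perturbation amplitudes, unless its exploration period is at least of the order of the deterministic bound.
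\end{abstract}

\section{Introduction}

We study the limits of model-free optimization in networks whose agents do not act at the same instant. The issue already arises for a network with one output,
\begin{equation}\label{eq:model}
y(x)=c^\top x+w,
\end{equation}
where agent $i$ controls the entry $x_i$ of $x\in\R^n$, and the gain vector $c$ and the offset $w$ are unknown. To minimize a cost $F(x)=f_0(y(x))$, Chen, Bernstein, Devraj, and Meyn \cite{chen} replace $\nabla F(x)$ in a primal-dual iteration by
\begin{equation}\label{eq:twopoint}
\frac{1}{2\epsilon}\,\xi\,\big[F(x+\epsilon\xi)-F(x-\epsilon\xi)\big].
\end{equation}
Here $\xi$ is sampled from a deterministic periodic signal for which $\xi\xi^\top$ averages to the identity. For a static problem with exact measurements, their analysis gives an asymptotic error $O(\alpha+\epsilon^2)$, where $\alpha$ is the step size.

Formula \eqref{eq:twopoint} presumes that every agent has applied its perturbation by the time the output is read. The authors of \cite{chen} point out that this can fail in a distributed implementation. They suggest treating the mismatch as noise, and they leave the asynchronous method as an open problem. We ask how far their results can be extended in this direction, by any choice of exploration signal or by any other deterministic method.

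Suppose that no delay exceeds $\tmax$ measurement steps and that each agent's delay averages at most $\tavg$. Two bounds are easy. Waiting out the worst delay after each probe identifies $c$ in $O(n(1+\tmax))$ steps. Freezing all agents for about $\tavg$ steps at a time shows that $\Omega(n(1+\tavg))$ steps are needed. We prove that, for $f_0(y)=y$ with quadratic regularization, the number of steps necessary and sufficient for constant accuracy has order
\begin{align}
\Tdet&:=n\big(1+\min\{\tmax,\sqrt n\,\tavg\}\big),\label{eq:Tdet}\\
\Tran&:=n(1+\tavg)\label{eq:Tran}
\end{align}
for deterministic and randomized methods, respectively (Theorem~\ref{thm:main}). Without delays both equal $n$. An average delay of one step, with $\tmax\ge\sqrt n$, raises the first to order $n^{3/2}$ and leaves the second at order $n$.

The main step is a statement about arbitrary inputs (Theorem~\ref{thm:hide}). For any $T$ commands there are a gain vector of unit norm and delays of average $O(T/n^{3/2})$ per agent under which \emph{the output never changes}. To see where the exponent comes from, take probes with entries $\pm1$ and a gain with random entries $\pm1/\sqrt n$. A probe moves the output by about $1$ and each agent contributes $1/\sqrt n$. Holding back about $\sqrt n$ agents therefore cancels the response. If $n$ probes last $T/n$ steps each, every agent is late by about $T/n$ for a fraction $1/\sqrt n$ of the time. The work lies in treating commands that vary on many scales of time and amplitude, while keeping each agent within its own budget and its commands in order.

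The results are worst-case statements for linear networks and unobserved delays. The constants are absolute but large, so the bounds describe growth with $n$ and make no prediction for a small test feeder.

\subsection*{Literature Review}

Gradient estimation by simultaneous random perturbations is due to Spall \cite{spall}. Deterministic perturbations were studied in \cite{bhatnagar}, and they underlie extremum seeking \cite{ariyur} and quasi-stochastic approximation \cite{qsa}. Their attraction, in \cite{chen} and in recent designs such as \cite{farzin}, is that they avoid the variance of random exploration. A cost of determinism of a different kind, for undelayed nonconvex problems with low curvature trace, is studied in \cite{peng}.

Coordinatewise delays are classical in asynchronous optimization \cite{bt}. Tracking bounds for asynchronous gradient-based feedback optimization appear in \cite{behrendt}. For stochastic gradient methods, Cohen et al.\ \cite{cohen} showed that the maximum delay can be replaced by the average delay. As in their work, our delays are arbitrary but independent of the algorithm's randomness. In our model the same replacement is possible for randomized methods and costs a factor $\sqrt n$ for deterministic ones.

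The closest works on zero-order methods are \cite{tang,shen}. Tang, Ren, and Li \cite{tang} allow time-stamped cost values to arrive late, but require the perturbations to be applied synchronously. Shen et al.\ \cite{shen} activate one randomly chosen agent per step. Both use random perturbations and prove upper bounds. We know of no earlier complexity lower bound for deterministic exploration with late actuation.

Several of our tools are borrowed. That about $\sqrt n$ of $n$ participants can control a sum of random signs is familiar from collective coin flipping and consensus \cite{benor,barjoseph}. We select agents by a form of threshold sampling \cite{duffield}, and we equalize their loads by a rescaling in the spirit of \cite{sinkhorn,forster}. The deterministic upper bound combines a Kashin-type embedding \cite{kashin} with $\ell_1$ decoding \cite{candes}.

\paragraph*{Organization}
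Section~\ref{sec:frame} specifies the model. Section~\ref{sec:hide} constructs the delays that conceal the network, and Section~\ref{sec:alg} gives the matching algorithms. Section~\ref{sec:main} derives the complexity bounds and applies the construction to the method of \cite{chen}. Section~\ref{sec:concl} lists open questions.

\section{Asynchronous Network Optimization Framework}\label{sec:frame}

At each step $k=0,\dots,T-1$, a controller issues a command $x^{(k)}\in\R^n$ and takes one measurement. Let $x(t)$, $0\le t\le T-1$, be the piecewise-linear interpolation of the commands. At step $k$, agent $i$ has a delay $\tau_i^{(k)}\in[0,k]$. The applied input and the measurement are
\begin{equation}\label{eq:applied}
\tx_i^{(k)}:=x_i\big(k-\tau_i^{(k)}\big),\qquad y^{(k)}=c^\top\tx^{(k)}+w.
\end{equation}
A non-integer delay describes an agent that is measured on its way from one setpoint to the next. Remark~\ref{rem:integer} treats integer delays. The controller sees $y^{(k)}$, but it sees neither the delays nor $\tx^{(k)}$.

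Fix a finite $\tavg\ge0$ and $\tmax\in[\tavg,\infty]$.

\begin{assumption}\label{ass:delay}
The delays are fixed before the run, and for every agent $i$,
\[
\max_k\tau_i^{(k)}\le\tmax,\qquad\frac1T\sum_{k=0}^{T-1}\tau_i^{(k)}\le\tavg.
\]
\end{assumption}

The delays are \emph{in order} if $k-\tau_i^{(k)}$ is nondecreasing in $k$ for each $i$, so that no agent returns to an older command. Our lower bounds use only such delays. Our upper bounds do not need this property.

The controller's task is
\begin{equation}\label{eq:problem}
\min_{x\in[-1,1]^n}\ y(x)+\tfrac12\|x\|^2,\qquad\text{where }\|c\|\le1
\end{equation}
and $\|\cdot\|$ is the Euclidean norm. This is the regularized problem of \cite{chen} with $f_0(y)=y$, regularization parameter $p=1$, and no local costs or output constraints. Its solution is $x^*=-c$.

A method chooses each command in $[-1,1]^n$ as an arbitrary function of the earlier measurements and, if it is randomized, of a private seed. After $T$ steps it returns an estimate $\widehat x$. Define
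\begin{align*}
\cE_{\mathrm{det}}(T)&:=\inf\,\sup\,\|\widehat x-x^*\|,\\
\cE_{\mathrm{ran}}(T)&:=\inf\,\sup\,\big(\E\|\widehat x-x^*\|^2\big)^{1/2}.
\end{align*}
The infima are over deterministic and randomized methods, respectively. The suprema are over $\|c\|\le1$, $w\in\R$, and delays satisfying Assumption~\ref{ass:delay}. Returning $\widehat x=0$ guarantees error at most $1$.

\section{Concealing the Network}\label{sec:hide}

Throughout this section, $T\ge n\ge6$ and the commands $x^{(0)},\dots,x^{(T-1)}\in\R^n$ are given. We seek a unit vector $u$ and small delays such that $u^\top\tx^{(k)}=0$ for every $k$.

Let $m:=\lfloor n/6\rfloor\ge n/12$, and let $L=2^J$ be the smallest power of two with $mL\ge T$. Then $J\ge1$ and
\begin{equation}\label{eq:L}
mL<2T,\qquad L<24T/n.
\end{equation}
Extend the commands arbitrarily to $mL$ steps, and split the steps into $m$ consecutive \emph{blocks} of length $L$. Write $a_b$ for the first command of block $b$. We will take $u$ almost orthogonal to $a_1,\dots,a_m$ and use delays to cancel the movement inside each block. A limit then makes the cancellation exact.

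\subsection{Delay Plans}

Repeated halving divides a block into $2^j$ \emph{intervals} of length $2^{-j}L$ at each depth $j=0,\dots,J-1$. For an interval $I$, let $j(I)$ be its depth, $s_I$ its first step, and $s_I'$ the first step of its second half. Put
\[
\Delta_I:=x^{(s_I')}-x^{(s_I)}.
\]
A \emph{plan} for the block assigns to every interval a set $\cA_I$ of available agents and a set $\cS_I\subseteq\cA_I$ of stalled agents. At depth $0$ all agents are available. The two halves of $I$ both have available set $\cA_I\setminus\cS_I$. The intervals in which a given agent is stalled are therefore disjoint, and its \emph{load}
\[
Z_i:=\sum_{I:\ i\in\cS_I}4^{-j(I)}
\]
lies in $[0,1]$. The plan is \emph{$\rho$-feasible} for $u\in\R^n$ if for every $I$ there are $\theta_i\in[0,1]$, $i\in\cS_I$, such that
\begin{equation}\label{eq:feas}
\Big|\sum_{i\in\cA_I\setminus\cS_I}u_i\Delta_{I,i}+\sum_{i\in\cS_I}\theta_iu_i\Delta_{I,i}\Big|\le\rho.
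\end{equation}

\begin{lemma}\label{lem:plan}
If a plan for block $b$ is $\rho$-feasible for $u$, there are in-order delays on the block that never reach back before its first step and that satisfy
\[
\sum_{k\in\text{block}}\tau_i^{(k)}\le L^2Z_i,\qquad|u^\top\tx^{(k)}-u^\top a_b|\le J\rho
\]
for all $i$ and all $k$ in the block. At each step, at most $J$ of the delays are not integers.
\end{lemma}

\begin{proof}
Fix the value of the expression inside the absolute value in \eqref{eq:feas}. The vectors $\theta$ giving this value form a cube cut by one linear equation. By choosing a vertex, we may assume that for each $I$ at most one $\theta_i$ lies in $(0,1)$.

For $i\in\cS_I$, continuity gives a time $t_{I,i}\in[s_I,s_I']$ with $x_i(t_{I,i})=x_i^{(s_I)}+\theta_i\Delta_{I,i}$. Take the corresponding endpoint if $\theta_i\in\{0,1\}$. Let $k-\tau_i^{(k)}$ equal $s_I$ on the first half of $I$ and $t_{I,i}$ on the second half. Outside the intervals in which agent $i$ is stalled, let its delay be zero.

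These delays are in order and stay within the block. An interval with $i\in\cS_I$ adds at most $|I|^2=4^{-j(I)}L^2$ to the total delay of agent $i$. Each step lies in $J$ intervals, so it has at most $J$ non-integer delays.

Now fix $I$ and consider $\tx_i^{(s_I')}-\tx_i^{(s_I)}$.
\begin{itemize}
\item If $i\notin\cA_I$, then $I$ lies in one half of an interval in which $i$ is stalled, and the difference is $0$.
\item If $i\in\cS_I$, the difference is $\theta_i\Delta_{I,i}$.
\item If $i\in\cA_I\setminus\cS_I$, any interval that stalls $i$ and contains $s_I$ or $s_I'$ is a proper subinterval of $I$, and so begins at that step. The delay is thus zero at both steps, and the difference is $\Delta_{I,i}$.
\end{itemize}
Hence $|u^\top\tx^{(s_I')}-u^\top\tx^{(s_I)}|\le\rho$. At the first step of the block the applied input is $a_b$. By binary expansion, every other step is reached from the first by at most $J$ moves of the form $s_I\to s_I'$.
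\end{proof}

\subsection{Random Plans and a Random Network}

Fix a tolerance $\delta>0$ and weights $\beta\in[0,1]^n$, and let $B:=\mathrm{diag}(\beta)$. Draw $v\sim\mathcal N(0,\Sigma)$ and set $u:=Bv$, where
\[
\Sigma:=\Big(\mathbf I+\delta^{-2}\sum_{b=1}^mBa_ba_b^\top B\Big)^{-1}.
\]
We have $0\prec\Sigma\preceq\mathbf I$, and $\mathbf I-\Sigma$ has rank at most $m$. Therefore $\mathrm{tr}(\mathbf I-\Sigma)\le m$ and
\begin{equation}\label{eq:anchor}
\E\sum_b(u^\top a_b)^2=\delta^2\,\mathrm{tr}\big(\Sigma(\Sigma^{-1}-\mathbf I)\big)\le m\delta^2.
\end{equation}

Let $\kappa:=1600$. For an integer $r\ge0$, a \emph{level-$r$ plan} is drawn from the top down, independently of $v$. Given $\cA_I$, put $K:=\kappa(r+j(I)+1)$ and
\[
q_{I,i}:=\min\{1,\ \beta_i|\Delta_{I,i}|/\mu_I\}\quad(i\in\cA_I),
\]
with $q_{I,i}:=0$ for $i\notin\cA_I$. The threshold $\mu_I>0$ is determined by
\begin{equation}\label{eq:mu}
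\|q_I\|^2+K\delta^2/\mu_I^2=K.
\end{equation}
The left side is jointly continuous in $(\beta,\mu_I)$ and decreases strictly from $\infty$ to $0$ in $\mu_I$. So for each set $\cA_I$ the solution is unique and continuous in $\beta$. Each agent is placed in $\cS_I$ independently, with probability $q_{I,i}$. By \eqref{eq:mu}, $\|q_I\|^2\le K$, and
\begin{equation}\label{eq:dich}
\|q_I\|^2\ge K/2\quad\text{or}\quad\mu_I\le\sqrt2\,\delta.
\end{equation}
We say that a plan \emph{succeeds} if it is $\rho$-feasible for $u$ with $\rho=\sqrt2\,\delta\|v\|_1$.

We use two standard inequalities \cite{blm}. A sum $Y$ of independent $[0,1]$-valued variables satisfies $\Prob(Y\le\E Y/2)\le e^{-\E Y/8}$. If $G$ is $\Lambda$-Lipschitz and $v$ is Gaussian with covariance at most $\mathbf I$, then $\Prob(G(v)\le\E G(v)-t)\le e^{-t^2/(2\Lambda^2)}$ for $t\ge0$.

\begin{lemma}\label{lem:success}
Suppose that $\Sigma_{ii}\ge1/2$ for all $i$. Then a level-$r$ plan fails with probability at most $4^{-(r+1)}$, taken over the plan and $v$.
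\end{lemma}

\begin{proof}
Fix $I$, condition on $\cA_I$, and drop the subscript $I$. Let $z_i:=q_i\,\mathrm{sgn}(\Delta_i)$. An agent in $\cA\setminus\cS$ has $q_i<1$, so $u_i\Delta_i=\mu v_iz_i$. For $i\in\cS$, the number $\mu z_i$ lies between $0$ and $\beta_i\Delta_i$. Thus $\theta_iu_i\Delta_i$ can take any value between $0$ and $\mu v_iz_i$.

If $\mu\le\sqrt2\,\delta$, then \eqref{eq:feas} holds with $\theta=0$, since $|z_i|\le1$. Otherwise \eqref{eq:dich} shows that $Y:=\sum_{i\in\cS}q_i$ has mean $\|q\|^2\ge K/2$. So $Y\ge K/4$ except with probability $e^{-K/16}$. Condition on such a set $\cS$, and define
\[
G_\pm(v):=\pm\sum_{i\in\cA\setminus\cS}v_iz_i+\sum_{i\in\cS}\max\{\pm v_iz_i,0\}.
\]
The expression inside the absolute value in \eqref{eq:feas} can take every value in $[-\mu G_-,\mu G_+]$. It can therefore be made zero if $G_+\ge0$ and $G_-\ge0$.

Both functions are Lipschitz with constant $\|z\|\le\sqrt K$. Since $v$ is independent of the plan,
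\[
\E G_\pm=\sum_{i\in\cS}q_i\sqrt{\frac{\Sigma_{ii}}{2\pi}}\ge\frac{K}{8\sqrt\pi}.
\]
Each is thus negative with probability at most $e^{-K/(128\pi)}$. Altogether, an interval of depth $j$ fails with probability at most $3e^{-K/(128\pi)}\le3\cdot50^{-(r+j+1)}$. The union bound gives
\[
\sum_{j\ge0}2^j\cdot3\cdot50^{-(r+j+1)}\le4^{-(r+1)}.\qedhere
\]
\end{proof}

\subsection{Balancing the Agents}

With equal weights, the agents that receive the largest commands could be stalled too often. We now choose $\beta$ to prevent this. Let $\gamma_{b,r}\in[0,1]^n$ be the vector of expected loads of a level-$r$ plan for block $b$.

\begin{lemma}\label{lem:balance}
There is $\beta\in[0,1]^n$, with at least $n/3$ entries equal to $1$, such that for every $i$,
\[
\Sigma_{ii}\ge\frac12,\qquad\sum_{b=1}^m\sum_{r\ge0}2^{-r}\gamma_{b,r,i}^2\le\frac{72\kappa m}{n}.
\]
\end{lemma}

\begin{proof}
For any $\beta$ we have $\gamma_{b,r}=\sum_I4^{-j(I)}\E q_I$. There are $2^j$ intervals of depth $j$, so the triangle inequality and Jensen's inequality give
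\[
\|\gamma_{b,r}\|\le\sum_{j\ge0}2^{-j}\sqrt{\kappa(r+j+1)}\le2\sqrt{\kappa(r+2)}.
\]
Hence $\sum_r2^{-r}\|\gamma_{b,r}\|^2\le24\kappa$. Define
\[
h_i(\beta):=\frac{1-\Sigma_{ii}}{m}+\frac1{24\kappa m}\sum_{b,r}2^{-r}\gamma_{b,r,i}^2.
\]
Then $h_i\ge0$ and $\sum_ih_i\le2$. If $\beta_i=0$, then $\Sigma_{ii}=1$ and agent $i$ is never stalled, so $h_i(\beta)=0$.

The map $h$ is continuous. Indeed, a block has finitely many plans, the probability of each is a product of factors $q_{I,i}$ and $1-q_{I,i}$ that are continuous in $\beta$, and the series in $r$ converges uniformly. By Brouwer's theorem, the map
\[
\beta\mapsto\proj_{[0,1]^n}\big\{\beta+\tfrac3n\mathbf1-h(\beta)\big\}
\]
has a fixed point. At this point, $h_i>3/n$ would force $\beta_i=0$ and hence $h_i=0$. So $h_i\le3/n$ for all $i$, which gives both inequalities because $3m/n\le1/2$. Similarly, $h_i<3/n$ forces $\beta_i=1$. Since $\sum_ih_i\le2$, at most $2n/3$ indices have $h_i=3/n$.
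\end{proof}

\subsection{Exact Concealment}

\begin{theorem}\label{thm:hide}
Let $T\ge n\ge6$ and $A_0:=1.4\times10^5$. For any commands $x^{(0)},\dots,x^{(T-1)}\in\R^n$ there are a unit vector $u$ and in-order delays such that
\[
u^\top\tx^{(k)}=0,\qquad k=0,\dots,T-1,
\]
and, for every agent $i$,
\begin{equation}\label{eq:budget}
\max_k\tau_i^{(k)}\le\frac{24T}{n},\qquad\frac1T\sum_k\tau_i^{(k)}\le\frac{A_0T}{n^{3/2}}.
\end{equation}
In addition, $\|u\|_\infty\le40\sqrt{2\ln(16n)/n}$, and at each step at most $\log_2(24T/n)$ delays are not integers.
\end{theorem}

\begin{proof}
Fix $\delta>0$ and take $\beta$ from Lemma~\ref{lem:balance}. Draw $v$, and one plan for each block and each level, all independently. In block $b$ we use the successful plan of lowest level, and we call that level $r(b)$.

\emph{Step 1: choice of the network.} Let $\pi_{b,r}(v):=\Prob(r(b)\ge r\mid v)$. For $r\ge1$, the event $r(b)\ge r$ requires the plan of level $r-1$ to fail. Lemma~\ref{lem:success} therefore gives $\E\pi_{b,r}^2\le\E\pi_{b,r}\le4^{-r}$, which also holds for $r=0$. Consider the conditions
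\begin{gather}
\sum_{b,r}2^r\pi_{b,r}^2\le16m,\qquad\sum_b(u^\top a_b)^2\le8m\delta^2,\label{eq:good1}\\
\|v\|_\infty\le\sqrt{2\ln(16n)},\qquad\|u\|\ge\sqrt n/40.\label{eq:good2}
\end{gather}
Each condition in \eqref{eq:good1} fails with probability at most $1/8$, by Markov's inequality and \eqref{eq:anchor}. The Gaussian tail bound gives the same for the first condition in \eqref{eq:good2}.

For the last condition, $\Sigma_{ii}\ge1/2$ implies $\Prob(|v_i|<1/16)\le1/(8\sqrt\pi)$. By Markov's inequality, except with probability $1/(4\sqrt\pi)<1/4$, at least half of the agents with $\beta_i=1$ have $|v_i|\ge1/16$. In that case $\|u\|\ge\sqrt{n/6}/16\ge\sqrt n/40$.

The four failure probabilities sum to less than one. Fix a vector $v$ satisfying \eqref{eq:good1} and \eqref{eq:good2}. From now on only the plans are random.

\emph{Step 2: choice of the plans.} By \eqref{eq:good1}, $\pi_{b,r}\to0$ as $r\to\infty$, so every $r(b)$ is finite almost surely. Let $Z_{b,i}$ be the load of agent $i$ in the plan used for block $b$. The event $r(b)\ge r$ depends only on the plans of lower level, so it is independent of the level-$r$ plan. Thus $\E Z_{b,i}\le\sum_r\pi_{b,r}\gamma_{b,r,i}$. By the Cauchy--Schwarz inequality, \eqref{eq:good1}, and Lemma~\ref{lem:balance},
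\[
\sum_b\E Z_{b,i}\le\sqrt{16m}\,\sqrt{\frac{72\kappa m}{n}}\le\frac{1360\,m}{\sqrt n}
\]
for every $i$.

The variables $Z_{1,i},\dots,Z_{m,i}$ are independent and lie in $[0,1]$, where $e^z\le1+2z$. Hence $\E\exp(\sum_bZ_{b,i})\le\exp(2720\,m/\sqrt n)$. By Markov's inequality and a union bound, with probability at least $1/2$ every agent satisfies
\begin{equation}\label{eq:load}
\sum_bZ_{b,i}\le\frac{2720\,m}{\sqrt n}+\ln(2n)\le\frac{2744\,m}{\sqrt n}.
\end{equation}
The last step uses $\ln(2n)\le2\sqrt n\le24m/\sqrt n$. Fix such plans.

\emph{Step 3: the delays.} Apply Lemma~\ref{lem:plan} in each block and keep the first $T$ steps. The resulting delays are in order and smaller than $L$. By \eqref{eq:L} and \eqref{eq:load}, each agent's average delay is at most
\[
\frac{L^2}{T}\cdot\frac{2744\,m}{\sqrt n}\le\frac{2744\cdot48\,T}{n^{3/2}}.
\]
So \eqref{eq:budget} holds. Let $u_\delta:=u/\|u\|$. By \eqref{eq:good2}, $\|u_\delta\|_\infty$ obeys the stated bound, and for all $k$,
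\[
|u_\delta^\top\tx^{(k)}|\le\frac{40}{\sqrt n}\Big(\sqrt{8m}+2Jn\sqrt{\ln(16n)}\Big)\,\delta.
\]

Now let $\delta\to0$ along a sequence for which $u_\delta$ and all the delays converge. The in-order property, the bounds \eqref{eq:budget}, the bound on $\|u\|_\infty$, and the bound on the number of non-integer delays are closed conditions. Since $\tx^{(k)}$ is continuous in the delays, the limit satisfies $u^\top\tx^{(k)}=0$ for all $k$.
\end{proof}

\section{Model-Free Methods with Held Probes}\label{sec:alg}

Both upper bounds come from the two-point differences in \eqref{eq:twopoint}, with each probe held for several steps. Let $N:=64n$, $T\ge4N$, $H:=\lfloor T/(4N)\rfloor$, and $\epsilon\in(0,1]$. Let $\xi_1,\dots,\xi_N\in\{-1,1\}^n$.

\medskip\hrule\smallskip
\noindent\textbf{Held-Probe Algorithm}
\smallskip\hrule\smallskip

\noindent\textbf{[S1] (probing)}: For $l=1,\dots,N$, command $\epsilon\xi_l$ for $2H$ steps and then $-\epsilon\xi_l$ for $2H$ steps. Command $0$ in any remaining steps.

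\noindent\textbf{[S2] (differencing)}: Let $\bar y_l^{\,\pm}$ be the mean of the last $H$ measurements under the command $\pm\epsilon\xi_l$. Set $Y_l:=(\bar y_l^{\,+}-\bar y_l^{\,-})/(2\epsilon)$.

\noindent\textbf{[S3] (decoding)}: Return $\widehat x=-\widehat c$, using one of the rules
\begin{align}
\widehat c&\in\arg\min_{c'\in\R^n}\sum_l|Y_l-\xi_l^\top c'|,\label{eq:lad}\\
\widehat c&=\frac1N\sum_l\xi_lY_l.\label{eq:corr}
\end{align}
\hrule\medskip

The algorithm does not use the values of $\tavg$ and $\tmax$. Rule \eqref{eq:corr} is an average of estimates of the form \eqref{eq:twopoint}. Each agent can compute its own entry from its own signs and the broadcast values $Y_l$.

\begin{lemma}\label{lem:probe}
Under Assumption~\ref{ass:delay}, $Y_l=c^\top\txi_l$ for vectors $\txi_l\in[-1,1]^n$ that satisfy, for every $i$,
\[
\frac1N\sum_l|\txi_{l,i}-\xi_{l,i}|\le\varphi:=\frac{2^{12}\,n\,\tavg}{T}.
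\]
For fixed delays, $(\txi_{l,i})_l$ is a linear function of $(\xi_{l,i})_l$. If $T\ge512\,n\tmax$, then $\txi_l=\xi_l$ for all $l$.
\end{lemma}

\begin{proof}
Define $\txi_l$ by applying [S2] to $\tx^{(k)}$ in place of $y^{(k)}$. The identity $Y_l=c^\top\txi_l$, the range of $\txi_l$, and linearity follow from \eqref{eq:applied}.

At a step used in [S2], $\tx_i^{(k)}=x_i^{(k)}$ if $\tau_i^{(k)}\le H$. Otherwise the two differ by at most $2\epsilon$, which contributes at most $1/H$ to $\sum_l|\txi_{l,i}-\xi_{l,i}|$. Agent $i$ has at most $T\tavg/H$ steps with delay above $H$. The average in the lemma is therefore at most $T\tavg/(NH^2)$. Since $H\ge T/(8N)$, this is at most $64N\tavg/T=\varphi$. If $T\ge8N\tmax$, no delay exceeds $H$.
\end{proof}

\begin{lemma}\label{lem:det}
There are probes $\xi_1,\dots,\xi_N$, depending only on $n$, for which rule \eqref{eq:lad} gives $\|\widehat c-c\|\le8\sqrt n\,\varphi\|c\|$ under Assumption~\ref{ass:delay}. It gives $\widehat c=c$ if $T\ge512\,n\tmax$.
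\end{lemma}

\begin{proof}
We first find probes with
\begin{equation}\label{eq:kashin}
\frac1N\sum_l|\xi_l^\top z|\ge\frac14\|z\|\quad\text{for all }z\in\R^n.
\end{equation}
Draw them independently and uniformly. For a unit vector $z$, the variable $\xi_1^\top z$ has second moment $1$ and fourth moment at most $3$. H\"older's inequality gives $\E|\xi_1^\top z|\ge1/\sqrt3$. With independent random signs $\varsigma_l$, the symmetrization and contraction inequalities \cite{blm} give
\begin{multline*}
\E\sup_{\|z\|=1}\Big(\E|\xi_1^\top z|-\frac1N\sum_l|\xi_l^\top z|\Big)\\
\le2\,\E\Big\|\frac1N\sum_l\varsigma_l\xi_l\Big\|\le2\sqrt{\frac nN}=\frac14.
\end{multline*}
As $1/\sqrt3-1/4>1/4$, some realization satisfies \eqref{eq:kashin}. Fix it. By \eqref{eq:kashin}, the optimality of $\widehat c$, and Lemma~\ref{lem:probe},
\begin{align*}
\frac14\|\widehat c-c\|&\le\frac1N\sum_l|\xi_l^\top(\widehat c-c)|\le\frac2N\sum_l|Y_l-\xi_l^\top c|\\
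&\le2\varphi\|c\|_1\le2\sqrt n\,\varphi\|c\|.
\end{align*}
If $T\ge512\,n\tmax$, all the residuals $Y_l-\xi_l^\top c$ vanish.
\end{proof}

\begin{lemma}\label{lem:ran}
If the entries of the probes are independent uniform signs, rule \eqref{eq:corr} gives $\E\|\widehat c-c\|^2\le(\varphi^2+1/64)\|c\|^2$ under Assumption~\ref{ass:delay}.
\end{lemma}

\begin{proof}
Put $\Gamma_{ji}:=N^{-1}\sum_l\xi_{l,j}\txi_{l,i}$, so that
\[
\widehat c_j-c_j=(\Gamma_{jj}-1)c_j+\sum_{i\ne j}\Gamma_{ji}c_i.
\]
Lemma~\ref{lem:probe} gives $|\Gamma_{jj}-1|\le\varphi$. For $i\ne j$, conditioning on the signs of agent $i$ gives $\E\Gamma_{ji}^2\le1/N$. Reversing all the signs of agent $i$ negates $\Gamma_{ji}$ and leaves the other terms unchanged, so the terms are orthogonal. Hence $\E(\widehat c_j-c_j)^2\le\varphi^2c_j^2+\|c\|^2/N$. Sum over $j$.
\end{proof}

\section{Complexity Bounds and Application to the Primal-Dual Method}\label{sec:main}

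Let $a_0:=1/(2A_0)$, and recall $\Tdet$ and $\Tran$ from \eqref{eq:Tdet} and \eqref{eq:Tran}. Throughout this section $n\ge6$.

\subsection{Number of Measurements}

\begin{lemma}\label{lem:adm}
If $T\le a_0\Tdet$, then for any $T$ commands there are a unit vector $u$ and in-order delays satisfying Assumption~\ref{ass:delay} such that $u^\top\tx^{(k)}=0$ for all $k$.
\end{lemma}

\begin{proof}
If $T<n$, take $u$ orthogonal to all the commands and use no delays. Otherwise let $M:=\min\{\tmax,\sqrt n\,\tavg\}$. From $n\le T\le a_0n(1+M)$ we get $M\ge1$, and hence $T\le nM/A_0$. The two bounds in \eqref{eq:budget} are then at most $\tmax$ and $\tavg$, respectively.
\end{proof}

\begin{theorem}\label{thm:main}
For problem \eqref{eq:problem} under Assumption~\ref{ass:delay}, the following hold.
\begin{enumerate}
\item[(i)] If $T\le a_0\Tdet$, then $\cE_{\mathrm{det}}(T)=1$. If $T\ge2^{17}\Tdet$, then $\cE_{\mathrm{det}}(T)\le1/4$.
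\item[(ii)] If $T\le a_0\Tran$, then $\cE_{\mathrm{ran}}(T)\ge1/\sqrt2$. If $T\ge2^{17}\Tran$, then $\cE_{\mathrm{ran}}(T)\le1/4$.
\end{enumerate}
Both lower bounds remain true when the delays are required to be in order.
\end{theorem}

\begin{proof}
(i) Run a deterministic method with every measurement equal to $0$. This fixes its commands and its estimate $\widehat x$. Take $u$ and the delays from Lemma~\ref{lem:adm}. The input $\tx^{(k)}$ depends only on the commands up to step $k$. By induction on $k$, the networks $(c,w)=(u,0)$ and $(-u,0)$ both produce exactly this run. Their minimizers are at distance $2$, so $\widehat x$ has error at least $1$ on one of them.

If $T\ge2^{17}\Tdet$, then $T\ge4N$, and either $T\ge512\,n\tmax$ or $8\sqrt n\,\varphi\le1/4$. Lemma~\ref{lem:det} gives the upper bound.

(ii) Let $\ell:=\lfloor\tavg\rfloor+1$ and $\tau_i^{(k)}:=k\bmod\ell$. These delays are in order and satisfy Assumption~\ref{ass:delay}. Take $w=0$ and $c$ uniform on the unit sphere, and fix the seed of the method. The method learns only $R:=\lceil T/\ell\rceil\le2a_0n+1\le n/2$ adaptively chosen linear functionals of $c$. By the Gram--Schmidt process, giving it extra information if necessary, we may take them to be orthonormal.

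Given $j$ answers, the component of $c$ orthogonal to the $j$ queried directions is uniform on a sphere centered at $0$ in a space of dimension $n-j$. The next query removes, in expectation, a fraction $1/(n-j)$ of its squared norm. After $R$ queries this component has conditional mean zero and expected squared norm $1-R/n\ge1/2$. The mean-square error, averaged over $c$ and the seed, is therefore at least $1/2$.

If $T\ge2^{17}\Tran$, then $T\ge4N$ and $\varphi\le1/32$. Lemma~\ref{lem:ran} gives a mean-square error below $1/16$.
\end{proof}

\begin{remark}[Integer delays]\label{rem:integer}
Non-integer delays can be traded for a small bounded measurement error, of the kind allowed in \cite{chen}. Let $n\le T\le a_0\Tdet$, and round the delays of Theorem~\ref{thm:hide} down. They remain in order and satisfy Assumption~\ref{ass:delay}. For commands in $[-1,1]^n$, at most $\log_2(24T/n)$ entries of $\tx^{(k)}$ change, each by at most $2$. Thus
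\[
|u^\top\tx^{(k)}|\le e_y:=80\log_2(24T/n)\sqrt{2\ln(16n)/n}.
\]
Measurement errors of size $e_y$ can then make every reading zero, so the deterministic lower bound persists. If $T$ is polynomial in $n$, then $e_y\to0$ as $n\to\infty$. In the proof of Lemma~\ref{lem:det}, such errors change each $Y_l$ by at most $e_y/\epsilon$. With $\epsilon=1$ they add only $8e_y$ to the upper bound.
\end{remark}

\subsection{The Model-Free Primal-Dual Method}

In each iteration, the method of \cite{chen} applies $\bar x+\epsilon\xi$, $\bar x-\epsilon\xi$, and $\bar x$, where $\bar x$ is its primal iterate. From the first two it obtains readings $\widehat y_+$ and $\widehat y_-$. With zero local costs, its primal step is
\begin{equation}\label{eq:pd}
\bar x\leftarrow\proj_{\mathcal X}\Big\{(1-\alpha p)\bar x-\frac{\alpha}{2\epsilon}\,\xi\,\big[\psi(\widehat y_+)-\psi(\widehat y_-)\big]\Big\}.
\end{equation}
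Here $\psi=f_0+\lambda^\top g$, where $g$ collects the output constraints and $\lambda$ is the dual iterate. To give the method some protection against delays, we let it hold each input for any fixed number of steps and use any average of the resulting measurements as its reading.

\begin{corollary}\label{cor:pd}
Fix a periodic exploration sequence and the holding times, and suppose that one period occupies $T\le a_0\Tdet$ measurement steps. Then there are a constant unit gain vector $c$ and $T$-periodic in-order delays, satisfying Assumption~\ref{ass:delay} on each period, with the following property. If \eqref{eq:pd} starts from $\bar x=0\in\mathcal X$, then $\bar x=0$ and $y^{(k)}=w$ at all times. The same $c$ and delays work for all $\alpha$, $\epsilon$, $p$, $w$, $f_0$, $g$, and all dual updates.
\end{corollary}

\begin{proof}
As long as $\bar x=0$, the commands are $\epsilon$ times a fixed $T$-periodic sequence. Apply Lemma~\ref{lem:adm} to one period of that sequence, set $c=u$, and repeat the delays periodically. They never reach into an earlier period, so they remain in order. The identity $u^\top\tx^{(k)}=0$ is unaffected by the factor $\epsilon$. By induction, every reading equals $w$, the bracket in \eqref{eq:pd} vanishes, and $\bar x$ stays at $0$.
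\end{proof}

For problem \eqref{eq:problem}, the error thus remains equal to $1$, in place of the synchronous $O(\alpha+\epsilon^2)$. With $w=1/2$ and the constraint $y\le0$, the output violates the constraint forever, although $x=-c$ satisfies it strictly. The delays change each measurement by only $O(\epsilon)$, but \eqref{eq:twopoint} divides by $\epsilon$. This is why regarding them as a small measurement noise does not lead to a small error.

\subsection{Tracking a Time-Varying Network}

One motivation in \cite{chen} is a network model that changes over time. Let the gain in \eqref{eq:applied} be $c^{(k)}$, with $\|c^{(k)}\|\le1$ and $\|c^{(k+1)}-c^{(k)}\|\le\sigma$. The desired trajectory $x^{(*,k)}=-c^{(k)}$ then moves by at most $\sigma$ per step.

\begin{corollary}\label{cor:track}
Let $T\le a_0\Tdet$. For every deterministic method that reports an estimate $\widehat x^{(k)}$ at each step, there are such gains and in-order delays, satisfying Assumption~\ref{ass:delay} on each window $\{jT,\dots,(j+1)T-1\}$, for which
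\[
\limsup_{k\to\infty}\|\widehat x^{(k)}-x^{(*,k)}\|\ge\min\{1,\sigma\lfloor T/2\rfloor\}.
\]
\end{corollary}

\begin{proof}
Set $w=0$, run the method on zero measurements, and apply Lemma~\ref{lem:adm} in each window. At position $s=0,\dots,T-1$ of a window with vector $u$, let the gain be $\pm\min\{1,\sigma s,\sigma(T-s)\}\,u$, with one sign for the whole window. These gains satisfy the norm and drift bounds. Every measurement is zero for either sign, so the run is reproduced. In each window, choose the sign that gives the larger error at $s=\lfloor T/2\rfloor$.
\end{proof}

\section{Conclusions and Future Work}\label{sec:concl}

We determined, up to absolute constants, how many measurements are needed to solve \eqref{eq:problem} to constant accuracy under unobserved actuation delays. Random exploration pays only for the average delay. Every deterministic method pays for the smaller of the maximum delay and $\sqrt n$ times the average. Any extension of the guarantees of \cite{chen} to all delays that satisfy Assumption~\ref{ass:delay} on each period therefore needs an exploration period of order at least $\Tdet$.

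Three questions remain open here. Our optimal deterministic method decodes centrally by \eqref{eq:lad}, and we have not shown that iteration \eqref{eq:pd} can attain a period of order $\Tdet$. We have not determined the best dependence on the accuracy, nor proved an upper bound matching Corollary~\ref{cor:track}. Finally, the lower bound does not cover controllers that adapt their commands to time-stamped reports of the applied inputs.

\end{document}
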